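# A Peeling Test for the Tractability of Pixel Labeling with Ordering Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*— Ordering constraints, such as "ground may not lie directly above sky", can turn the NP-hard Potts model into a polynomially solvable one. This was known for particular layouts. We study all ordering models, meaning all sets of prohibitions on neighboring labels that are consistent with some linear order along each image axis. A simple peeling procedure reduces the labels of a model to a set that we call its core. If the core is empty, every pairwise energy on a 4-connected image with N pixels and k labels can be minimized exactly in time N^{O(k)}. If the core has three or more labels, the Potts energy is NP-hard. The only other possibility is a core of two labels. This case is NP-hard when Potts weights may be negative, and we leave it open for nonnegative weights. We thus obtain a complete dichotomy for signed weights, and the same dichotomy for nonnegative weights whenever every two labels are subject to some prohibition. In three or more dimensions, the Potts energy is NP-hard for every ordering model with at least three labels.**

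***Index Terms*— Energy minimization, ordering constraints, Potts model, dynamic programming, complexity dichotomy.**

## I. Introduction

Many vision problems are solved by minimizing an energy over labelings of the pixel grid. For the Potts energy, two labels can be handled by a graph cut, while the multi-label problem is NP-hard [2].

Liu, Veksler and Samarabandu [1] added ordering constraints to this energy. Their model has five parts: "left", "right", "top", "bottom" and "center". They observed that the constraints harm the expansion algorithm but make exact minimization polynomial. Their argument is specific to that model, and they ask for a way to treat new models automatically. Behind this request lies a more basic question: *which ordering constraints make exact minimization possible?*

Later work supplied further examples. Felzenszwalb and Veksler [3] solve tiered labelings by dynamic programming, using the fact that a column has only polynomially many labelings. Bai *et al.* [4] solve the five-part model in time $O(N^{1.5})$. Chun *et al.* [5] optimize regions composed of elementary shapes, with data terms only. For general layouts there is a convex relaxation [6], and tiered labelings have been used as moves [7], but neither method guarantees a global minimum.

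The classification of valued constraint problems with arbitrary data terms [8] does not answer the question, and neither does its planar version [9]. In those settings an instance may omit a constraint wherever it likes. An ordering constraint binds every pair of neighbors, and this is the source of its power. The survey [10] notes that results restricting both the graph and the interactions are rare.

We answer the question by a test on the table of constraints. Repeatedly delete any label that, in some direction, cannot have another remaining label as its neighbor. If all labels disappear, one algorithm minimizes every pairwise energy in polynomial time, even when both rows and columns have exponentially many labelings. If three or more labels of an ordering model survive, the Potts energy is NP-hard. If two survive, it is NP-hard with signed weights, which [1] uses for shape priors. Two survivors with nonnegative weights is the case we do not settle. We also show that the phenomenon is confined to the plane: in volumes, every ordering model with three or more labels is NP-hard.

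Our algorithm uses the classical decomposition of a planar graph along the paths of a spanning tree [11], [12]. Here the tree depends on the unknown solution, so its paths must be guessed, in the spirit of [13]. The spiral in our hardness proof resembles those used for grid classes of permutations [14].

Sec. II gives definitions and states the theorems. Sec. III presents the algorithm. Secs. IV and V prove hardness for images and for volumes. Sec. VI shows that, unless P = NP, no such test exists for arbitrary tables.

## II. Energies with Ordering Constraints

### A. Energies and Tables

Let $\mathcal P$ be a rectangle of $N\ge2$ pixels with the 4-connected neighborhood system $\mathcal N$, and let $\mathcal L$ be a set of $k$ labels. The energy of a labeling $f$ is

$$E(f)=\sum_{p\in\mathcal P}D_p(f_p)+\sum_{(p,q)\in\mathcal N}V_{pq}(f_p,f_q).\tag{1}$$

All terms are rational and are part of the input. A *Potts energy* has $V_{pq}(f_p,f_q)=w_{pq}[f_p\ne f_q]$ with $w_{pq}\ge0$, where $[\cdot]$ is 1 for a true statement and 0 otherwise. A *signed Potts energy* allows weights of either sign.

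A *table* is a pair of reflexive relations $\mathcal H,\mathcal V$ on $\mathcal L$. Label $a$ may be immediately left of $b$ if $(a,b)\in\mathcal H$, and immediately above $b$ if $(a,b)\in\mathcal V$. A labeling is *feasible* if all pairs of neighbors are allowed. The problem is to minimize (1) over the feasible labelings of a fixed table.

A table is an *ordering model* if each of $\mathcal H$ and $\mathcal V$ contains a linear order of $\mathcal L$. Equivalently, the prohibited pairs along each axis form an acyclic digraph. The two orders may differ, and the prohibitions need not be transitive. The model with no prohibitions is included. In $d$ dimensions, an ordering model has one such relation per axis, and the image is a box with the $2d$-connected neighborhood.

### B. The Core

Call $S\subseteq\mathcal L$ *self-supporting* if every label of $S$ has, in each of the four directions, an allowed neighbor in $S$ other than itself. A union of self-supporting sets is self-supporting. The largest one is the *core*.

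The peeling procedure of Sec. I computes the core: it never deletes a label of a self-supporting set, and what remains is self-supporting.

Two distinct labels form a *free pair* if they may be neighbors in both orders along both axes. The core cannot have exactly one label, and a core of two labels is a free pair.

Here are three examples.

- Take labels $L,R,T,B,C$. Require only that no other label lie immediately left of $L$, right of $R$, above $T$, or below $B$. The labels peel off in the order listed, so the core is empty. Further prohibitions keep it empty, which covers the rectangle, trapezoid and parallelogram tables of [1].
- The tiered model [3] has an empty core. Peel off the top label, the bottom label, and then the middle labels.
- Take labels NW, NE, SW, SE. Prohibit an east label left of a west label, and a south label above a north label. No label peels off, so the core has four labels.

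### C. Main Results

*Theorem 1:* Consider two-dimensional images.

(a) For any table with an empty core, every energy (1) can be minimized with $N^{O(k)}$ arithmetic operations.

(b) For any ordering model whose core has at least three labels, minimizing Potts energies is NP-hard.

(c) For any table whose core has exactly two labels, minimizing signed Potts energies is NP-hard.

*Corollary 1:* Assume P ≠ NP. For an ordering model in the plane, signed Potts energies can be minimized in polynomial time if and only if the core is empty. The same holds for arbitrary pairwise energies. If the model has no free pair, it also holds for Potts energies.

Thus the five-part model stays tractable without the requirement of a rectangular center, while the four-quadrant model is NP-hard.

*Theorem 2:* Let $d\ge3$. For every $d$-dimensional ordering model with at least three labels, minimizing Potts energies is NP-hard.

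With only two labels, the Potts terms and the prohibitions are submodular, so one graph cut suffices in any dimension [15]. Theorem 2 therefore completes the classification of Potts energies for ordering models with $d\ge3$.

## III. Optimization when the Core is Empty

### A. Motivation

Dynamic programming needs separators with few possible labelings. Whole rows and columns do not qualify: in the first example above, $T$ and $C$ may alternate freely along a row, and $L$ and $C$ along a column. However, each label has a direction in which it can only give way to labels peeled earlier. Following these directions leads from any pixel to the border with few turns and few label changes. We use such paths as separators.

### B. Trails and Fences

Number the labels $\ell_1,\dots,\ell_k$ in peeling order. Each $\ell_i$ has a direction $e_i$ in which all its allowed neighbors belong to $\{\ell_1,\dots,\ell_i\}$. Let $n$ be the longer side of the image.

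A *trail* is a partial labeling specified by a starting pixel and numbers $n_k,\dots,n_1\in\{0,\dots,n\}$. For $i=k,\dots,1$, repeat the following $n_i$ times: write $\ell_i$ on the current pixel and step in direction $e_i$. A *fence* is a partial labeling that is the union of at most three trails. We discard specifications that write outside the image or give one pixel two labels. There are at most $(N(n+1)^k)^3$ fences, including the empty one.

Recall that a tree decomposition of a graph assigns a set of vertices, called a bag, to each node of a tree. Every edge lies in some bag, and the nodes whose bags contain a given vertex form a nonempty subtree. We use the following fact [11], [12]: *a planar graph with a rooted spanning tree has a tree decomposition in which each bag is the union of at most three tree paths ending at the root.* The bags come from the faces of a triangulation.

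*Lemma 1:* For each feasible $f$, the grid has a tree decomposition such that the restriction of $f$ to every bag is a fence.

*Proof:* Add a root adjacent to all border pixels. The graph stays planar. If $f_p=\ell_i$, let the parent of $p$ be $p+e_i$, or the root if $p+e_i$ lies outside the image. By feasibility, the label index never increases from a pixel to its parent. While it stays constant, the path is straight. Hence every pixel reaches the root, the parents define a spanning tree, and $f$ restricted to each root path is a trail. Apply the fact above and delete the root from the bags. ■

### C. The Algorithm

Give prohibited pairs infinite cost. A *state* is a pair $(g,U)$, where $g$ is a fence and $U$ is a connected component of the pixels that $g$ leaves unlabeled. Let $\partial U$ be the set of pixels outside $U$ with a neighbor in $U$. All of them are labeled by $g$.

A fence $g'$ is a *successor* of $(g,U)$ if it labels all of $\partial U$ as $g$ does, and labels a nonempty subset $Z$ of $U$. Let $c(g',U)$ be the sum, under $g'$, of the data terms on $Z$ and the pairwise terms within $Z$ or between $Z$ and $\partial U$. Each component $U'$ of $U\setminus Z$ has $\partial U'\subseteq Z\cup\partial U$, so $(g',U')$ is a state. In order of increasing $|U|$, compute

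$$F(g,U)=\min_{g'}\Big(c(g',U)+\sum_{U'}F(g',U')\Big),\tag{2}$$

where $g'$ ranges over the successors and an empty minimum is infinite.

*Proof of Theorem 1(a):* We show that $F(\emptyset,\mathcal P)$ is the minimum energy.

Every term involving a pixel of $U$ is counted exactly once on the right of (2). By induction, a finite value $F(g,U)$ is the sum of these terms for some labeling of $U$, with $g$ on $\partial U$. So a finite $F(\emptyset,\mathcal P)$ is the energy of a feasible labeling, which backtracking recovers.

Conversely, let $f$ be optimal and take its decomposition from Lemma 1. Let $g$ be the restriction of $f$ to the bag of a node $s$. We claim that for every state $(g,U)$, the value $F(g,U)$ is at most the sum under $f$ of the terms involving $U$.

Since $U$ is connected, the nodes whose bags meet $U$ form a subtree. It does not contain $s$. Let $s'$ be its node closest to $s$. A pixel of $\partial U$ lies in the bag of $s$ and in a bag of this subtree, hence in the bag of $s'$. So $f$ restricted to the bag of $s'$ is a successor, and the claim follows by induction on $|U|$. Using any nonempty bag as the successor of $(\emptyset,\mathcal P)$ gives $F(\emptyset,\mathcal P)\le E(f)$.

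There are $N^{O(k)}$ states and successors, and each pair takes polynomial time. ■

### D. The Exponent

The linear dependence of the exponent on $k$ is necessary.

*Proposition 1:* Under the Exponential Time Hypothesis, no algorithm minimizes all energies (1), over all ordering models with empty core, in time $\phi(k)N^{o(k)}$ for a computable $\phi$.

*Proof:* Under this hypothesis, the existence of a clique of size $\omega$ in a graph on $\{1,\dots,n\}$ cannot be decided in time $\phi(\omega)n^{o(\omega)}$ [16]. Use $4\omega$ labels $(i,\pi,\sigma)$ with $1\le i\le\omega$ and $\pi,\sigma\in\{0,1\}$. Let $\mathcal V$ be the lexicographic order and let $\mathcal H$ allow everything. The core is empty. Each requirement below is imposed by terms with values 0 and 1.

The image has $\omega$ horizontal bands of $n+1$ rows. In each column, band $i$ must read $(i,\pi,0)$ on its first $u$ rows and $(i,\pi,1)$ on the rest, for some *phase* $\pi$ and *value* $u\in\{1,\dots,n\}$. Horizontal neighbors of equal phase must have equal labels.

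A *gate* for bands $i,i+1$ is a block of columns with one gap between consecutive columns for each ordered pair $(u,u')$ of adjacent vertices. All other bands keep their phases. The two bands have prescribed old phases in the first column and the opposite phases in the last, and may not change from new to old. Vertical terms make them change at the same gap. At gap $(u,u')$, the change is allowed only from values $(u,u')$ to values $(u',u)$. This can be checked row by row.

A gate thus swaps two values and verifies that they are adjacent in the graph. Concatenate $\binom\omega2$ gates that reverse the order of the values, so that every two values are swapped once. The minimum energy is zero exactly when the clique exists, and $N$ is polynomial in $n$. ■

## IV. Hardness in the Plane

We reduce from computing the independence number $\alpha(G)$ of a planar graph $G$, which is NP-hard [17]. Informally, a nonempty core allows optional vertical stripes on the left and right of the image, and optional horizontal stripes at the top and bottom. Each stripe stores a bit. We join the stripes into a thick spiral and draw $G$ inside it.

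We use a *visibility representation* of $G$, computable in polynomial time [18]. Vertices are disjoint horizontal bars. Edges are vertical segments with disjoint interiors, each joining the bars of its endpoints and meeting no other bar. All coordinates are positive integers of polynomial size. We multiply the heights by 3, and let $m$ bound the abscissas.

### A. Switches

A *switch* is a set $P$ of at least two pixels with two labelings $\lambda^0,\lambda^1$, its *states*, that differ at every pixel. Neighbors $p,q\in P$ are *linked* if $\lambda^0_p=\lambda^0_q$ or $\lambda^1_p=\lambda^1_q$. We require the links to connect $P$.

*Lemma 2:* Suppose that from $G$ we can construct in polynomial time an image with disjoint switches $P_v$, one per vertex, such that:

1. for each edge $uv$ there are neighbors $p\in P_u$ and $q\in P_v$ with $\lambda^1_p=\lambda^0_q$ and $\lambda^0_p=\lambda^1_q$;
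2. for each independent set $I$, some feasible labeling puts every $P_v$ in state $[v\in I]$.

Then minimizing Potts energies is NP-hard. This holds in any dimension.

*Proof:* Take a link $p,q$ with common label $o$ in one state. If $p$ and $q$ also agree in the other state, use the term $[f_p\ne f_q]$. Otherwise use

$$2[f_p\ne f_q]+[f_p=o]+[f_q=o]-2.$$

Add 3 for each of $p,q$ that takes neither of its two prescribed labels. The result is 0 in the two states and at least 1 otherwise. Let $\Phi$ be the sum over all links. It is a nonnegative integer, and it vanishes exactly when every switch is in one of its states.

For an edge $uv$ with pixels $p,q$ and $a=\lambda^1_p$, put

$$\Psi_{uv}=[f_p\ne f_q]+[f_p=a]-[f_q=a]\ge0 .$$

When $\Phi=0$, this equals 2 if both switches are in state 1, and 0 otherwise. Pick a pixel $p_v\in P_v$ for each $v$, and consider the Potts energy

$$(|V(G)|+1)\,\Phi+\sum_{uv}\Psi_{uv}-\sum_v[f_{p_v}=\lambda^1_{p_v}].$$

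It is positive if $\Phi>0$. Otherwise it equals $2e(I)-|I|$, where $I$ is the set of vertices in state 1 and $e(I)$ counts the edges inside $I$. This is at least $-\alpha(G)$, and condition 2 gives a feasible labeling that attains $-\alpha(G)$. ■

If strictly positive weights are wanted, multiply the energy by $|\mathcal N|+1$ and add 1 to every weight.

*Proof of Theorem 1(c):* Let $\{a,b\}$ be the free pair. Every labeling by $a$ and $b$ is feasible. Draw the visibility representation on the pixel grid, enlarged by a constant factor, and cut each edge in two. Let $P_v$ consist of the bar of $v$ and its half-edges, with the states "all $b$" and "all $a$". Repeat the proof of Lemma 2 with $\Psi_{uv}=[f_p=a]+[f_q=a]-[f_p\ne f_q]$ and with weight $|V(G)|+|E(G)|+1$ on $\Phi$. ■

### B. Choosing the Labels

For the rest of this section, fix an ordering model whose core $S$ has at least three labels. Let $l,r$ be the first and last labels of $S$ in the horizontal linear order, and $t,b$ the first and last in the vertical one. These are the *base labels* of the left, right, top and bottom sides. We have $l\ne r$ and $t\ne b$. Within $S$, label $l$ may be left of every label, $r$ right of every label, $t$ above every label, and $b$ below every label.

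Since $S$ is self-supporting, each base label has a *partner* in $S$, different from it, such that

$$(l',l),\ (r,r')\in\mathcal H,\qquad (t',t),\ (b,b')\in\mathcal V .$$

*Lemma 3:* After a rotation or reflection of the image, $l\ne t$, and there is $c\in S\setminus\{l,l'\}$ such that either (i) $c=t$, or (ii) $t=r$, $b=l$ and $t'=l$.

*Proof:* Suppose the base label of some side differs from both the base label and the partner of an adjacent side. Make these the top and left sides, respectively, and take $c=t$.

Otherwise $\{l,l'\}=\{r,r'\}=\{t,b\}$ and $\{t,t'\}=\{b,b'\}=\{l,r\}$, so all these pairs coincide. Reflect vertically if necessary to get $t=r$ and $b=l$. Then $t'=l$, and $c$ can be any third label of $S$. ■

### C. Cells and Stripes

Divide the image into $3\times3$ *cells*, indexed by $(x,y)$ with $x,y\in\{\pm1,\dots,\pm M\}$. Negative indices are to the left and at the top. The number $M$ exceeds all indices used below.

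Each column and each row of cells has a *stripe*, which is on or off. Cells are of two kinds.

- A *column cell* with $x<0$ is filled with $l$, except that its middle column of pixels is $l'$ when the stripe of column $x$ is on. For $x>0$, use $r$ and $r'$.
- A *row cell* with $y<0$ is filled with $t$, except that its middle row of pixels is $t'$ when the stripe of row $y$ is on. For $y>0$, use $b$ and $b'$.

Put $\delta(x,y)=|x|+m-|y|$ in the upper left quadrant, and $\delta(x,y)=|x|-|y|$ in the other three. Cells with $\delta>0$ are column cells, and cells with $\delta<0$ are row cells. The *diagonal* cells, with $\delta=0$, may be of either kind. More generally, we may select disjoint runs of consecutive diagonal cells in a quadrant, and make the square spanned by each run entirely of one kind.

*Lemma 4:* Every such labeling is feasible.

*Proof:* Pairs inside a cell are allowed by the choice of partners. In each half of a row of cells, the column cells lie farther from the center than the row cells. So for two horizontally adjacent cells, one of the following holds.

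- The left one is a column cell with $x<0$, so its right edge is all $l$.
- The right one is a column cell with $x>0$, so its left edge is all $r$.
- Both are row cells, so their facing edges carry equal labels.

In each case the pairs are allowed. The vertical direction is symmetric. ■

### D. The Spiral

For $i>m$, *ring $i$* is the path of cells with corners

$$(-i+m,\,-i),\quad(i,-i),\quad(i,i),\quad(-i,i),\quad(-i,\,-i-m).$$

It follows the stripes of row $-i$, column $i$, row $i$ and column $-i$. Its corners are diagonal cells, and it ends where ring $i+m$ begins.

A bar at height $h$ covering abscissas $z_1,\dots,z_2$ becomes the square spanned by the diagonal cells $(-i,-i-m)$ with $hm+z_1\le i\le hm+z_2$.

An edge at abscissa $z$, from $u$ at height $h$ to $v$ at height $h'\ge h+3$, becomes a *wire*. It consists of the rings $jm+z$ for $h<j\le h'$, without their parts inside the squares. The wire leaves the square of $u$ along a row and enters the square of $v$ along a column.

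Ring $jm+z$ corresponds to the unit segment from $(z,j-1)$ to $(z,j)$ in the visibility representation. Hence different wires use different stripes, and the stripes of a wire meet no square other than those at its two ends. Unused stripes are always off, and unused diagonal cells are column cells.

### E. Joints

A *joint* is a cell where a wire turns. We describe joints in the upper left quadrant. In the other quadrants, reflect the description and use the base labels and partners of that quadrant.

The wire passes through five pixels: the stripe pixel just below the joint, the bottom middle pixel, the center, the right middle pixel, and the stripe pixel just to the right of the joint. Table I gives four types of joint. Each has two configurations, listed with the labels of these five pixels.

TABLE I. JOINTS

| Type | Condition | One configuration | The other configuration |
|---|---|---|---|
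| 1 | $l\ne t$ | column off, row on; column cell: $l,l,l,l,t'$ | column on, row off; row cell: $l',t,t,t,t$ |
| 2 | $l=t$, $l'\ne t'$ | column off, row on; row cell: $l,l,t',t',t'$ | column on, row off; column cell: $l',l',l',l,l$ |
| 3 | $l=t$, $l'=t'$ | both off; column cell: $l,l,l,l,l$ | both on; $l$ except on the path: $l',l',l',l',l'$ |
| 4 | upper left quadrant | both off; cell filled with $c$: $l,c,c,c,t$ | both on; column cell: $l',l',l',l,t'$ |

In each type, the two configurations differ at all five pixels, and consecutive pixels are linked. For type 4 this uses Lemma 3: we have $c\notin\{l,l'\}$, and either $c=t$ or $t'=l$.

Two configurations are not covered by Lemma 4. To check them, note that the cells left of and below a joint are column cells, while those above it and to its right are row cells.

- In type 3 with both stripes on, $l,l'$ is a free pair, so all pairs inside the cell are allowed. Labels across its boundary are equal.
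- In type 4 with both stripes off, the cell is an ordinary row cell if $c=t$. Otherwise case (ii) of Lemma 3 holds. The cell then has $l$ on its left, $t$ above, $t=r$ on its right and $l=b$ below. All these pairs are allowed.

Every quadrant admits one of types 1–3. The upper left quadrant admits both type 1, which makes the two stripes opposite, and type 4, which makes them equal.

### F. Completing the Reduction

*Proof of Theorem 1(b):* In state 1 of a vertex, its square consists of column cells, its entering stripes are off, and its leaving stripes are on. The square is then all $l$. In state 0 it consists of row cells, its entering stripes are on, and its leaving stripes are off. It is then all $t$. As in type 1, the square is linked to each of its wires.

Cut the wire of each edge $uv$ where the left column of its second ring crosses the horizontal center line of the image. Let the two halves of that stripe be switched separately. Through the joints, the state of $u$ determines the wire up to the cut, and the state of $v$ determines the rest. Let $P_v$ consist of the square of $v$ and the stripe and joint paths of its half-wires. These sets are disjoint switches.

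The only new pair to check is that of the two stripe pixels $p\in P_u$ and $q\in P_v$ at the cut. Each has label $l$ or $l'$. Since $\mathcal V$ contains a linear order, at least one of the two unequal combinations is allowed. Fix an allowed one and call the other *bad*.

The wire has at least three rings, so it has an upper left joint on each side of the cut. Choose types 1 or 4 there so that the bad combination occurs exactly when both $u$ and $v$ are in state 1. This gives condition 1 of Lemma 2. For an independent set the bad combination never occurs, so the labeling is feasible by Lemma 4 and Sec. IV-E. This gives condition 2. ■

## V. Hardness in Volumes

In a volume, three labels can always meet along a line, with three flat interfaces between them. Small displacements of these interfaces are feasible and can store bits. We fold the spiral onto two of the interfaces.

It suffices to treat $d=3$, giving any further axes length one. We use three labels $0,1,2$.

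### A. A Family of Feasible Labelings

Choose $\rho_0=0$ and $\rho_1,\rho_2\in\mathbb Z^3$ whose coordinates along each axis are strictly ordered as the three labels are in the linear order of that axis. We may take $\rho_1,\rho_2$ linearly independent: if necessary, double both and add 1 to one coordinate of $\rho_2$. Put $\xi_i(p)=\langle\rho_i,p\rangle$.

*Lemma 5:* Let $\varepsilon_1,\varepsilon_2$ be functions that change by at most $2/5$ between neighboring voxels. Label each voxel by the index of the largest of the scores

$$0,\qquad\xi_1+\varepsilon_1,\qquad\xi_2+\varepsilon_2,$$

breaking ties toward the smaller index. This labeling is feasible.

*Proof:* Take one step forward along an axis. If label $a$ precedes $b$ in the order of that axis, the score of $b$ minus the score of $a$ grows by at least $1-4/5>0$. So the label cannot change from $b$ to $a$. ■

### B. Folding the Spiral

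*Proof of Theorem 2:* The surface $\max(\xi_1,\xi_2)=0$ consists of two half-planes: $\Sigma_1$, on which $\xi_1=0$, and $\Sigma_2$, on which $\xi_2=0$. They meet along a line.

Take the drawing of Sec. IV-D, with squares replaced by their boundaries and wires by their center curves. This drawing does not depend on any labels. Magnify it by a constant $\Lambda$. Place its upper half isometrically on $\Sigma_1$ and its lower half on $\Sigma_2$, with the horizontal center line on their common line. All squares lie in $\Sigma_1$, and every ring crosses the common line twice.

Replace each segment by a path of voxels within constant distance of it, joining these paths where the segments meet. Cut the wire of each edge $uv$ in the middle of the top side of its second ring, between neighboring voxels $p$ (toward $u$) and $q$ (toward $v$). Route this side so that $\xi_1\le0$ up to $p$ and $\xi_1>0$ from $q$ on. To do so, follow two parallel lines on opposite sides of $\Sigma_1$ and connect them by steps that increase $\xi_1$. Let $P_v$ consist of the voxels of the square and half-wires of $v$.

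There is a constant $\kappa>0$, independent of $\Lambda$ and $G$, such that $|\max(\xi_1,\xi_2)|\le\kappa$ on all these voxels and $\xi_1-\xi_2$ changes by at most $\kappa$ between neighbors. Put $K=3\kappa$. Let $Q_i$ be the set of path voxels with $\xi_i\ge-3K$. It consists of the voxels following $\Sigma_i$ and a bounded piece beyond each crossing. Choose $\Lambda$ so large that the voxels of $Q_i$ belonging to different components of the drawing in $\Sigma_i$ are more than $5K$ apart, and the sides containing cuts avoid $Q_2$. The image is a box of polynomial size containing all the paths.

*Signs.* Given states of the vertices, we assign a sign $s_i=\pm1$ to each voxel of $Q_i$. On the square of $v$, let $s_1=+1$ exactly when $v$ is in state 1. Along a half-wire, $s_i$ is constant on each passage through $\Sigma_i$, including the bounded pieces beyond its ends. At each crossing, we fix in advance either the rule $s_2=s_1$ or the rule $s_2=-s_1$.

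Each wire has crossings on both sides of its cut. Choose the rules so that $s_1(p)=+1$ exactly when $u$ is in state 1, and $s_1(q)=-1$ exactly when $v$ is in state 1.

The *intended label* of a path voxel is the index of the largest of $0$, $\xi_1+s_1K$, $\xi_2+s_2K$. Outside $Q_i$, label $i$ loses to label 0 for every offset in $[-K,K]$, so a missing sign is irrelevant.

*The sets $P_v$ are switches.* Consider two consecutive voxels of $P_v$. After filling in irrelevant signs, they have the same signs $(s_1,s_2)$ in one state and the opposite signs in the other. There are two cases.

*Case 1:* The signs are $(-,-)$ and $(+,+)$. Under $(-,-)$ both voxels get label 0, and under $(+,+)$ neither does.

*Case 2:* The signs are $(+,-)$ and $(-,+)$. By symmetry, assume $\xi_1\ge\xi_2$ at one of the voxels. Then both satisfy $\xi_1\ge\xi_2-\kappa$, and hence $\xi_1\ge-2\kappa$. Under $(+,-)$ both get label 1. Under $(-,+)$ neither does, since $\xi_1-K<0$.

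In both cases the voxels are linked, and each has different labels in the two states. At a cut, the intended label is 1 if $s_1=+1$ and 0 otherwise. This gives condition 1 of Lemma 2.

*Feasibility.* Let the states come from an independent set. Let $Z_i^+$ and $Z_i^-$ be the voxels of $Q_i$ with $s_i=+1$ and $s_i=-1$. Using grid distance, define on the whole box

$$\varepsilon_i(x)=\tfrac15\Big(\min\{\operatorname{dist}(x,Z_i^-),5K\}-\min\{\operatorname{dist}(x,Z_i^+),5K\}\Big).$$

Then $|\varepsilon_i|\le K$, and Lemma 5 gives a feasible labeling. On $Q_i$ we have $\varepsilon_i=s_iK$, except for $i=1$ near a cut whose two sides have different signs. Away from such cuts, all path voxels therefore receive their intended labels.

At such a cut, independence implies that both endpoints are in state 0. On the side of $p$ we have $s_1=-1$, $\varepsilon_1<0$ and $\xi_1\le0$, so the label is 0. On the side of $q$ we have $s_1=+1$, $\varepsilon_1>0$ and $\xi_1>0$, so the label is 1. These are again the intended labels. Condition 2 holds, and Lemma 2 applies. ■

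## VI. General Tables

Theorem 1(a) applies to every table, including those that forbid two labels to meet in either order. Theorem 1(b) assumes an ordering model. Some restriction of this kind is unavoidable.

*Proposition 2:* If P ≠ NP, no algorithm decides, given an arbitrary table, whether its Potts energies can be minimized in polynomial time.

*Proof:* It is undecidable whether a finite set of Wang tiles can tile the plane [19]. Given such a set, use labels $(\tau,i,j)$, where $\tau$ is a tile and $i,j\in\{0,1\}$. Besides equal labels, allow $(\tau,i,j)$ left of $(\tau',1-i,j)$ when $\tau'$ fits to the right of $\tau$. Allow $(\tau,i,j)$ above $(\tau',i,1-j)$ when $\tau'$ fits below $\tau$.

In a feasible labeling, $i$ depends only on the column and $j$ only on the row. Their changes divide the image into constant blocks, and these blocks form a tiling of a rectangle.

Suppose the tiles tile the plane. Then every choice of column bits and row bits extends to a feasible labeling. Given a graph on $\{1,\dots,n\}$, put the data term $n^2[i\ne j]$ on each diagonal pixel of an $n\times n$ image, and $[i=j]$ on pixel $(x,y)$ for each edge with $x<y$. This encodes the maximum cut problem, which is NP-hard [17].

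Otherwise, by compactness, some $s\times s$ square cannot be tiled. In every feasible labeling, either all rows or all columns then have fewer than $s$ constant runs. There are polynomially many such rows and columns. Dynamic programming by rows and by columns handles the two cases in polynomial time. ■

## VII. Conclusions

The tractability observed in [1] has a general cause: the labels can be peeled off one at a time. For ordering models in the plane, and assuming P ≠ NP, this is the only cause when weights are signed or when there is no free pair. In volumes, no ordering model with three or more labels escapes NP-hardness. The test can be run on a new table automatically, and when it succeeds it also supplies an exact algorithm. We have not optimized the constant in the exponent, and the specialized methods [3], [4] remain much faster on their own models.

One case is unresolved: nonnegative Potts weights in the plane, when the core is a single free pair and further labels are present. A polynomial algorithm there would have to perform a graph cut on the core while optimizing the shape of the region that the core occupies.

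## References

[1] X. Liu, O. Veksler, and J. Samarabandu, "Order preserving moves for graph cut based optimization," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, vol. 32, no. 7, 2010.

[2] Y. Boykov, O. Veksler, and R. Zabih, "Fast approximate energy minimization via graph cuts," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, vol. 23, no. 11, 2001.

[3] P. Felzenszwalb and O. Veksler, "Tiered scene labeling with dynamic programming," in *Conference on Computer Vision and Pattern Recognition*, 2010.

[4] J. Bai, Q. Song, O. Veksler, and X. Wu, "Fast dynamic programming for labeling problems with ordering constraints," in *Conference on Computer Vision and Pattern Recognition*, 2012.

[5] J. Chun, N. Kaothanthong, R. Kasai, M. Korman, M. Nöllenburg, and T. Tokuyama, "Algorithms for computing the maximum weight region decomposable into elementary shapes," *Computer Vision and Image Understanding*, vol. 116, no. 7, 2012.

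[6] E. Strekalovskiy and D. Cremers, "Generalized ordering constraints for multilabel optimization," in *International Conference on Computer Vision*, 2011.

[7] V. Vineet, J. Warrell, and P. Torr, "A tiered move-making algorithm for general non-submodular pairwise energies," arXiv:1403.6275, 2014.

[8] V. Kolmogorov and S. Živný, "The complexity of conservative valued CSPs," *Journal of the ACM*, vol. 60, no. 2, 2013.

[9] P. Fulla and S. Živný, "On planar valued CSPs," arXiv:1602.06323, 2016.

[10] M. Li, A. Shekhovtsov, and D. Huber, "Complexity of discrete energy minimization problems," in *European Conference on Computer Vision*, 2016.

[11] N. Robertson and P. Seymour, "Graph minors. III. Planar tree-width," *Journal of Combinatorial Theory, Series B*, vol. 36, 1984.

[12] D. Eppstein, "Subgraph isomorphism in planar graphs and related problems," *Journal of Graph Algorithms and Applications*, vol. 3, no. 3, 1999.

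[13] D. Marx and M. Pilipczuk, "Optimal parameterized algorithms for planar facility location problems using Voronoi diagrams," in *European Symposium on Algorithms*, 2015.

[14] M. Murphy and V. Vatter, "Profile classes and partial well-order for permutations," *Electronic Journal of Combinatorics*, vol. 9, no. 2, 2003.

[15] V. Kolmogorov and R. Zabih, "What energy functions can be minimized via graph cuts?" *IEEE Transactions on Pattern Analysis and Machine Intelligence*, vol. 26, no. 2, 2004.

[16] J. Chen, X. Huang, I. Kanj, and G. Xia, "Strong computational lower bounds via parameterized complexity," *Journal of Computer and System Sciences*, vol. 72, no. 8, 2006.

[17] M. Garey, D. Johnson, and L. Stockmeyer, "Some simplified NP-complete graph problems," *Theoretical Computer Science*, vol. 1, no. 3, 1976.

[18] R. Tamassia and I. Tollis, "A unified approach to visibility representations of planar graphs," *Discrete and Computational Geometry*, vol. 1, 1986.

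[19] R. Berger, "The undecidability of the domino problem," *Memoirs of the American Mathematical Society*, no. 66, 1966.
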